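# ON THE INTEGRATED ABSOLUTE ERROR OF OPTIMUM DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Watson and Leadbetter found, among the estimators $\hat f_n(x)=(1/n)\sum\delta_n(x-X_i)$ of a square integrable density $f$, the one whose mean integrated square error (M.I.S.E.) has the least value $J_n^*$. We ask whether this estimator is consistent in total variation. For the uniform distribution on a ball in $d\ge3$ dimensions it is not: its mean integrated absolute error has exact order $n^{(d-3)/4}$.

More generally, consider the densities on $\mathbb R^d$ with $E|X|^\alpha<\infty$ and $J_n^*=O(n^{-\beta})$, where $\alpha>0$ and $0<\beta\le1$, and put $\kappa=d/(4\alpha)-\beta/2$. The worst exponent of $n$ in the absolute error of the optimum estimate, over this class, is shown to be $\max\{\kappa,(d-3)/4\}$. A modified kernel keeps asymptotic efficiency 1 and has absolute error $o(n^\kappa)$. No choice of kernels with M.I.S.E. of the optimum order can lower the exponent $\kappa$ throughout the class. Thus efficiency in M.I.S.E. and consistency in total variation are compatible for every density of the class if and only if $2\alpha\beta\ge d$.

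**1. Introduction.** Watson and Leadbetter [19] determined the kernel which minimizes the M.I.S.E. at a given density and sample size. It has since served as a standard for other estimators (Davis [4], Cline [3], Efromovich [9]) and as the starting point of a practical method (Bernacchia and Pigolotti [1]). A small integrated square error, however, does not ensure that probabilities are well estimated. For that the integrated absolute error must be small.

Much is known about the absolute error when the kernel has a fixed shape and a bandwidth $h$. Devroye [5] showed that a probability kernel is consistent for every density exactly when $h\to0$ and $nh^d\to\infty$. Hall and Wand [11] compared the bandwidths which are best under the two criteria, and Devroye [7] obtained the rates given by superkernels. For arbitrary sequences of kernels there are the lower bounds of Devroye [6]. These results do not cover upper bounds for the optimum kernel, whose shape depends on $n$ and $f$, and they do not show whether the two criteria can be in conflict. We know of no earlier treatment of either question.

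Let $X,X_1,\dots,X_n$ be independent, with square integrable density $f$ on $\mathbb R^d$. The estimators considered are

$$\hat f_n(x)=(1/n)\sum_1^n\delta_n(x-X_i),\tag{1.1}$$

where $\delta_n$ is real and square integrable. As in [19], $\delta_n$ may depend on $f$ but not on the sample. The M.I.S.E. and the *mean integrated absolute error* are

$$J_n=E\int(\hat f_n-f)^2\,dx,\qquad L_n=E\int|\hat f_n-f|\,dx.\tag{1.2}$$

The kernel $\delta_n^*$ minimizing $J_n$ gives the *optimum estimate*, whose errors are written $J_n^*$ and $L_n^*$. An estimator has the *asymptotic optimum property* if $J_n/J_n^*\to1$, and it is *consistent in total variation* if $L_n\to0$.

For $\alpha>0$ and $0<\beta\le1$, let $\mathcal F(\alpha,\beta)$ be the class of square integrable densities with $E|X|^\alpha<\infty$ and $J_n^*=O(n^{-\beta})$. Throughout,

$$\kappa=\frac d{4\alpha}-\frac\beta2.\tag{1.3}$$

The question has points of contact with spectral synthesis. The mean of the optimum estimate lies in the ideal of the convolution algebra $L^1$ generated by $f*f$, so $L_n^*\to0$ requires that $f$ lie in the closure of that ideal. The role of curved zero sets in three dimensions was discovered by Schwartz [15], and the failure of synthesis on the line by Malliavin [13]. The value $\alpha=\frac12$, which we find when $d=\beta=1$, is the exponent in the synthesis theorem of Beurling and Pollard (see [12]).

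Section 2 contains general inequalities for $L_n$. Section 3 gives upper bounds on $\mathcal F(\alpha,\beta)$, first for a modified estimate and then for the optimum estimate. Section 4 gives the corresponding lower bounds, with examples.

**2. General inequalities.** Write $\Phi_g(t)=\int e^{it\cdot x}g(x)\,dx$ and $\Phi=\Phi_f$. The letters $c,C$ denote positive constants which may depend on $f,d,\alpha,\beta$ but not on $n$. For $n\ge2$ put

$$\epsilon=(n-1)^{-1/2},\qquad z=\Phi/\epsilon,\qquad G_0(\zeta)=\frac1{1+|\zeta|^2},\qquad G_1(\zeta)=\frac\zeta{1+|\zeta|^2}.$$

The calculation in [19], Section 2, holds in any dimension and gives

$$(2\pi)^dJ_n=\int\left\{n^{-1}|\Phi_{\delta_n}|^2(1-|\Phi|^2)+|\Phi|^2|1-\Phi_{\delta_n}|^2\right\}dt\tag{2.1}$$

$$=(2\pi)^dJ_n^*+n^{-1}\int(1+|z|^2)\,|\Phi_{\delta_n}-\Phi^*|^2\,dt,\tag{2.2}$$

where $\Phi^*$ is the transform of $\delta_n^*$, and

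$$\Phi^*=(1+\epsilon^2)\{1-G_0(z)\},\qquad(2\pi)^dJ_n^*=\int\frac{|\Phi|^2(1-|\Phi|^2)}{1+|z|^2}\,dt.\tag{2.3}$$

In particular $nJ_n^*\ge c$. Let $M(s)=\int\min(|\Phi|,s)^2\,dt$. The bounded set where $|\Phi|^2>\frac12$ contributes $O(1/n)$ to $M(\epsilon)$, so (2.3) gives

$$cM(\epsilon)\le J_n^*\le M(\epsilon).\tag{2.4}$$

Hence $J_n^*=O(n^{-\beta})$ if and only if $M(s)\le Cs^{2\beta}$ for all $s>0$. For instance, this holds with $\beta=1-d/(2p)$ when $|\Phi(t)|\le C|t|^{-p}$ and $p>d/2$.

If $H$ is the transform of an integrable function $g$, define the norm

$$[H]=\epsilon\|g\|_1+E\Big\|(1/n)\sum g(\cdot-X_i)-g*f\Big\|_1 .$$

Then $[H]\le3\|g\|_1$. Multiplying $H$ by the transform of a measure multiplies $[H]$ by at most the total variation of that measure. Separating the bias from the random error, we have

$$L_n\le[\Phi_{\delta_n}]+[(1-\Phi_{\delta_n})z].\tag{2.5}$$

The first lemma is a form of the Carlson–Beurling inequality. The second rests on a moment inequality used by Devroye and Györfi [8].

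LEMMA 1. *If* $\operatorname{Prob}(|X|>R)\le\epsilon$, *then*

$$[H]\le C\epsilon R^{d/2}\max_{|\nu|\le d}R^{-|\nu|}\|\partial^\nu H\|_2 .$$

PROOF. Put $K(g)=R^{d/2}\|(1+|x|/R)^dg\|_2$. By Schwarz's inequality, $\|g\|_1\le CK(g)$. Split each summand $g(x-X_i)$ according as $|X_i|>R$ or not, and center the two parts separately. The first parts contribute at most $2\epsilon\|g\|_1$. The second contribute at most $n^{-1/2}\|v\|_1$, where $v^2=|g|^2*(f1_{|x|\le R})$. Since $K(v)\le2^dK(g)$, we have $[H]\le C\epsilon K(g)$, and Parseval's formula completes the proof.

LEMMA 2. *Every estimator* (1.1) *satisfies* $\|\delta_n\|_1\le1+7n^{1/2}L_n$.

PROOF. Fix $x$, and put $Y_i=\delta_n(x-X_i)-\delta_n*f(x)$ and $\ell(x)=E|\hat f_n(x)-f(x)|$. Symmetrization and Khintchine's inequality give

$$2n\ell(x)\ge E\Big|\sum Y_i\Big|\ge8^{-1/2}E\Big(\sum Y_i^2\Big)^{1/2}\ge(n/8)^{1/2}E|Y_1|.$$

Also $|\delta_n*f|\le f+\ell$. Thus $|\delta_n|*f\le f+\{1+(32n)^{1/2}\}\ell$, and we integrate.

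**3. Upper bounds for the absolute error.** In this section $f\in\mathcal F(\alpha,\beta)$. Near a zero of $\Phi$ the function $\Phi^*$ may fall from nearly 1 to 0 in a very short distance, and such narrow dips give $\delta_n^*$ long tails. In 3A the dips are classified by width. In 3B the narrow ones are removed, at a negligible cost in M.I.S.E., and in 3C their effect on the optimum estimate is summed.

3A. *Decomposition of the characteristic function.* Fix an integer $k>\max(\alpha,1)$. By dominated convergence,

$$\omega(\rho)=E\min\{(|X|/\rho)^\alpha,(|X|/\rho)^k\}=o(\rho^{-\alpha})\quad\text{as }\rho\to\infty.$$

Fix $0<\eta<1$ and put $r=(\eta/\epsilon)^{1/\alpha}$. Constants are independent of $\eta$ unless written $C_\eta$. The symbol $o$ refers to $n\to\infty$ with $\eta$ fixed, and $n$ is supposed large. We have $\omega(r)=o(\epsilon)$ and

$$r^{d/2}\epsilon^\beta\le C\eta^{d/(2\alpha)}n^\kappa.\tag{3.1}$$

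Write $z=u+w$, where $u$ and $w$ are the transforms of $f1_{|x|\le r}/\epsilon$ and $f1_{|x|>r}/\epsilon$. Then $w$ is the transform of a measure of mass $o(1)$, and

$$|\partial^\nu u|\le r^{|\nu|}\quad\text{for }|\nu|\ge k.\tag{3.2}$$

LEMMA 3. *We have* $[w]=o(n^\kappa)$ *and, for each fixed multi-index* $\nu$,

$$\|w\|_2^2+\int\min(1,r^{-|\nu|}|\partial^\nu u|)^2\,dt\le C\epsilon^{-2}M(\epsilon).\tag{3.3}$$

PROOF. For $|y|\le1/\rho$, the $k$th difference of $\Phi$ with step $y$ is bounded both by $2^k\omega(\rho)$ and by $2^k\max_{0\le j\le k}|\Phi(t+jy)|$. Its squared integral is therefore at most $CM(\omega(\rho))$. Applying Parseval's formula and averaging over $y$ gives

$$\int\min(1,|x|/\rho)^{2k}f^2\,dx\le CM(\omega(\rho)).\tag{3.4}$$

With $\rho=r$ this bounds $\|w\|_2^2$.

Next choose a trigonometric polynomial $\sum c_je^{iy_j\cdot x}$ which equals $(ix)^\nu+O(|x|^k)$ near 0. The function

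$$r^{-|\nu|}\partial^\nu u(t)-\sum c_jz(t+y_j/r)$$

is the transform of a function bounded by $C\min(1,|x|/r)^kf/\epsilon$. By (3.4) its squared integral is at most $C\epsilon^{-2}M(\epsilon)$. Since $\int\min(1,|z|)^2=\epsilon^{-2}M(\epsilon)$, (3.3) follows.

We have $[w]=o(1)$, which suffices if $\kappa\ge0$. If $\kappa<0$, then $\alpha\beta>d/2$. Lemma 1 and (3.4), applied to the shells $R<|x|\le2R$ with $R=r,2r,4r,\dots$, then give

$$[w]\le C\sum R^{d/2}\omega(R)^\beta=o(r^{d/2-\alpha\beta})=o(n^\kappa).$$

This proves the lemma.

For $R\ge r$ define

$$\Theta_R=\sum_{0<|\nu|<k}\frac{|\partial^\nu u|^2}{R^{2|\nu|}(1+|u|^2)},\qquad\Omega_R=\{\Theta_R\ge1\},\qquad\mu(R)=\int_{\Omega_R}\frac{dt}{1+|u|^2}.$$

The set $\Omega_R$ plays the part of the dips narrower than $1/R$. If $\alpha<1$ it is empty for large $n$, since then $r^{-|\nu|}|\partial^\nu u|\le\epsilon^{-1}E\min(1,|X|/r)=o(1)$ for $\nu\ne0$.

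LEMMA 4. *Let* $\alpha\ge1$. *There is a constant* $c_0>0$ *such that, if* $0<\rho\le r\le R$, $\lambda=R/\rho$ *and* $\omega(\rho)\le c_0\epsilon\lambda$, *then*

$$\epsilon^2\mu(R)\le C\lambda^{-3}M(\epsilon\lambda).$$

PROOF. Divide $\mathbb R^d$ into cubes $Q$ of side $1/\rho$. Let $P$ be the Taylor polynomial of degree $k-1$, at the center of $Q$, of the transform of $f1_{|x|\le\rho}/\epsilon$. Since $\alpha\ge1$, we have $E|X|^j1_{\rho<|X|\le r}\le r^{j-1}\rho\,\omega(\rho)$ for $j\ge1$. Hence, on $Q$,

$$|z-P|\le Cc_0\lambda,\qquad|\partial^\nu(u-P)|\le Cc_0R^{|\nu|}\quad(0<|\nu|<k),\tag{3.5}$$

with $C$ independent of $c_0$.

Choose finitely many unit vectors $e$ such that, for each $j<k$, the operators $\partial_e^j$ span the derivatives of order $j$. There is a $c_1>0$, depending only on $k$ and $d$, such that at each point of $\Omega_R$

$$|\partial_e^jv|\ge4c_1R^j(1+|u|)$$

for some $e$, some $0<j<k$, and $v$ either the real or the imaginary part of $u$. Let $\tilde v$ be the same part of $P$. By (3.5) we may take $c_0$ so small that $|\partial_e^j(v-\tilde v)|\le c_1R^j$ on $Q$.

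For $b=1,2,4,\dots$, the points of $Q\cap\Omega_R$ where $b\le1+|u|<2b$ now lie in the finitely many sets

$$\{t\in Q:\ |\partial_e^j\tilde v|\ge3c_1bR^j,\ |v|\le2b\}.$$

On a line parallel to $e$, the first inequality defines a bounded number of intervals, because $\tilde v$ is a polynomial. On each of them $|\partial_e^jv|\ge2c_1bR^j$. We use the sublevel inequality (see [2]): if a real function has $|v^{(j)}|\ge D$ on an interval, then the part of that interval where $|v|\le B$ has measure at most $C_j(B/D)^{1/j}$. Each of our sets therefore meets each such line in measure at most $C/R$, and has volume at most $C|Q|/\lambda$. Summing over $b$ with weights $b^{-2}$,

$$\int_{Q\cap\Omega_R}(1+|u|^2)^{-1}dt\le C|Q|/\lambda.\tag{3.6}$$

If $Q$ meets $\Omega_R$, then some $|\partial_e^jP|$ is at least $3c_1R^j$ at a point of $Q$. Rescale $Q$ to the unit cube, on which all norms of polynomials of degree less than $k$ are equivalent. It follows that $|P|\ge c\lambda^j\ge c\lambda$ on a fixed proportion of $Q$. For small $c_0$, (3.5) gives $|\Phi|\ge c\epsilon\lambda/2$ there, whence

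$$|Q|\le C(\epsilon\lambda)^{-2}\int_Q\min(|\Phi|,\epsilon\lambda)^2dt.$$

Substituting in (3.6) and summing over these cubes proves the lemma.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\chi_R=\chi(\Theta_R)$.

LEMMA 5. *Let $G$ be a smooth function on the plane whose derivatives of order $i$ are bounded by* $C(1+|\zeta|)^{-1-i}$ *for* $0\le i\le d$. *Then for* $R\ge r$,

$$[G(u)\chi_R-G(0)]\le C\{R^dM(\epsilon)\}^{1/2},\tag{3.7}$$

$$[G(u)(\chi_{2R}-\chi_R)]\le C\{R^d\epsilon^2\mu(R)\}^{1/2}.\tag{3.8}$$

PROOF. Where $\Theta_R\le2$ we have, using (3.2), $|\partial^\nu u|\le2R^{|\nu|}(1+|u|)$ for all $\nu$. The chain rule gives $|\partial^\nu\Theta_R|\le CR^{|\nu|}$ there, and so everywhere

$$|\partial^\nu\{G(u)\chi_R\}|\le CR^{|\nu|}(1+|u|)^{-1}\qquad(|\nu|\le d).$$

The function in (3.8) vanishes outside the closed set $\Omega_R$, so (3.8) follows from Lemma 1.

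Let $U=\sum_{|\nu|\le k+d}r^{-|\nu|}|\partial^\nu u|$. On the open set $U<1$ we have $\chi_R=1$ and $|\partial^\nu\{G(u)-G(0)\}|\le Cr^{|\nu|}U$. The $\nu$th derivative of the function in (3.7) is thus everywhere at most $CR^{|\nu|}\min(1,U)$. Now (3.7) follows from (3.3) and Lemma 1.

3B. *An estimate with the asymptotic optimum property.*

THEOREM. *Let* $f\in\mathcal F(\alpha,\beta)$, *in any dimension. There is a sequence of kernels for which*

$$J_n/J_n^*\to1\quad\text{and}\quad L_n=o(n^\kappa).\tag{3.9}$$

PROOF. Put $\lambda=\eta^{-1/(2\alpha)}$ and $R=\lambda r$, and take for $\Phi_{\delta_n}$ the real even function

$$h=1-G_0(u)\chi_R.$$

Then $(1-h)z=G_1(u)\chi_R+w-hw$. By (2.5), (3.7), (3.1) and Lemma 3,

$$L_n\le2[h]+[G_1(u)\chi_R]+[w]\le\{C\eta^{d/(4\alpha)}+o(1)\}n^\kappa.$$

For the M.I.S.E. we use (2.2), with

$$h-\Phi^*=G_0(u)(1-\chi_R)+\{G_0(z)-G_0(u)\}-\epsilon^2\{1-G_0(z)\}.$$

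The first term contributes at most $C\epsilon^2\mu(R)$. This is zero if $\alpha<1$. Otherwise it is at most $CM(\epsilon)/\lambda$, by Lemma 4 with $\rho=r$ and the inequality $M(\epsilon\lambda)\le\lambda^2M(\epsilon)$.

For the second term, $|\nabla G_0(\zeta)|=2|\zeta|(1+|\zeta|^2)^{-2}$ gives

$$(1+|z|^2)|G_0(z)-G_0(u)|^2\le C\|w\|_\infty^2\{\min(1,|z|)+|w|\}^2.$$

By (3.3) its contribution is $o(M(\epsilon))$. The third term contributes $O(n^{-2})$.

Thus, by (2.4), $\limsup J_n/J_n^*\le1+C\eta^{1/(2\alpha)}$. Letting $\eta$ tend to zero sufficiently slowly with $n$ proves (3.9).

3C. *Absolute error of the optimum estimate.*

THEOREM. *Let* $f\in\mathcal F(\alpha,\beta)$. *Then*

$$L_n^*=\begin{cases}o(n^\kappa)&\text{if }\kappa>(d-3)/4,\\ O(n^\kappa\log n)&\text{if }\kappa=(d-3)/4,\\ O(n^{(d-3)/4})&\text{if }\kappa<(d-3)/4.\end{cases}\tag{3.10}$$

PROOF. Let $\ell_n=\log n$ in the middle case and $\ell_n=1$ otherwise. We first show that, for $G$ as in Lemma 5,

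$$[G(u)-G(0)]\le\ell_n\{C\eta^{d/(2\alpha)}n^\kappa+C_\eta n^{(d-3)/4}\}.\tag{3.11}$$

If $\alpha<1$, then $\chi_r=1$, and this follows from (3.7) and (3.1).

If $\alpha\ge1$, then $|\partial^\nu u|\le r^{|\nu|-1}E|X|/\epsilon$ for $\nu\ne0$, so $\chi_R=1$ once $R>C/\epsilon$. Hence $G(u)-G(0)$ is the function in (3.7) with $R=r$, plus the functions in (3.8) with $R=2^jr\le C/\epsilon$. The former is bounded as before.

To sum the latter, choose $\rho_0=\rho_0(\eta)$ so that

$$\omega(\rho)\le c_0\eta\rho^{-\alpha}=c_0\epsilon(r/\rho)^\alpha\quad\text{for }\rho\ge\rho_0.$$

Lemma 4 applies whenever $\rho_0\le\rho\le r$ and $(r/\rho)^{\alpha-1}\le R/r$. It then bounds (3.8) by

$$C\epsilon^\beta R^{d/2}(\rho/R)^{3/2-\beta}.\tag{3.12}$$

Put $R_1=r(r/\rho_0)^{\alpha-1}=\eta\rho_0^{1-\alpha}/\epsilon$. For $R\ge R_1$ take $\rho=\rho_0$. There are at most $C_\eta$ such terms, each at most $C_\eta\epsilon^{(3-d)/2}$.

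The range $r\le R<R_1$ occurs only if $\alpha>1$, and there we take $\rho=r(r/R)^{1/(\alpha-1)}$. Then (3.12) is proportional to the power of $R$ with exponent

$$d/2-(3/2-\beta)\alpha/(\alpha-1),$$

which vanishes only when $\kappa=(d-3)/4$. Its value is $C\epsilon^\beta r^{d/2}$ at $R=r$, and $C_\eta\epsilon^{(3-d)/2}$ at $R=R_1$. Summing the geometric progression proves (3.11).

We now restore $w$ by a power series, as in Newman's proof [14] of Wiener's theorem. Let $G$ be $G_0$ or $G_1$. In its definition replace $\zeta,\bar\zeta$ by $\zeta+s,\bar\zeta+s'$, where $s,s'$ are independent complex numbers of modulus at most $\frac14$. The denominator has modulus at least $\frac12(1+|\zeta|^2)$. By Cauchy's inequalities, the resulting function is $\sum G_{jl}(\zeta)s^js'^l$, where the functions $4^{-j-l}G_{jl}$ satisfy the hypothesis of Lemma 5 uniformly. Thus

$$G(z)-G(0)=\{G(w)-G(0)\}+\sum_{j,l\ge0}\{G_{jl}(u)-G_{jl}(0)\}w^j\bar w^l.$$

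For large $n$, $w^j\bar w^l$ is the transform of a measure of mass at most $8^{-j-l}$. The series therefore satisfies the bound (3.11). Also $G(w)-G(0)$ is $w$ times the transform of a measure of total variation at most 2, so its norm is $o(n^\kappa)$ by Lemma 3.

Finally, $(1-\Phi^*)z=(1+\epsilon^2)G_1(z)-\epsilon^2z$, so (2.3) and (2.5) give

$$L_n^*\le2[G_0(z)-1]+2[G_1(z)]+3\epsilon.$$

Here $\epsilon=o(n^\kappa)$ because $\kappa>-\frac12$. Since $\eta$ is arbitrary, (3.10) follows.

In particular, on the line the optimum estimate is consistent in total variation when $\Phi$ decreases algebraically of degree $p>\frac12$ and $E|X|^{p/(2p-1)}<\infty$. It is also consistent for each of the three continuous examples of [19].

**4. Lower bounds for the absolute error.** The two exponents in (3.10) have different origins. In 4A the exponent $(d-3)/4$ is produced by a zero of $\Phi$. In 4B the exponent $\kappa$ is produced by the tails of $f$, and it affects every kernel whose M.I.S.E. is near the minimum.

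4A. *Characteristic functions which vanish on a curved surface.*

THEOREM. *Let* $d\ge2$. *Suppose that* $\Phi$ *is real and infinitely differentiable near* $t_0$, *that* $\Phi(t_0)=0$ *and* $\nabla\Phi(t_0)\ne0$, *and that the surface* $\Phi=0$ *has non-zero Gaussian curvature at* $t_0$. *Then for all large* $n$,

$$L_n^*\ge cn^{(d-3)/4}.\tag{4.1}$$

PROOF. The argument is a quantitative form of that of Schwartz [15]. After a rotation, the surfaces $\Phi=v$ near $t_0$ are graphs $t=(y,\psi(y,v))$, $y\in\mathbb R^{d-1}$, where $\psi$ is smooth with non-singular Hessian in $y$. Take a smooth function $b$ of small support with $\int b=1$, and put

$$I(v,x)=\int b(y)\exp\{ix\cdot(y,\psi(y,v))\}\,dy.$$

By stationary phase ([18], Chapter VIII), an integral of this form is $O((1+|x|)^{-(d-1)/2})$ uniformly for small $v$. The same holds when the amplitude depends smoothly on $v$. Hence

$$|\partial_v^jI|\le C(1+|x|)^{j-(d-1)/2}\qquad(0\le j\le d).$$

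Let $\Delta$ denote the $d$th forward difference in $v$ at $v=0$, with step $s=2^d\epsilon$. Using $j=0$ when $1+|x|\ge1/s$, and $j=d$ otherwise, we find $|\Delta I|\le Cs^{(d-1)/2}$ for all $x$.

By Lemma 2 we may suppose $\delta_n^*$ integrable. Then

$$\int\delta_n^*(x)I(v,x)\,dx=1-\frac{1-v^2}{1+v^2/\epsilon^2}.$$

The last fraction is 1 at $v=0$, and lies in $[0,4^{-d}]$ at $v=s,2s,\dots,ds$. Applying $\Delta$ therefore gives $\frac12\le Cs^{(d-1)/2}\|\delta_n^*\|_1$. Thus $\|\delta_n^*\|_1\ge cn^{(d-1)/4}$, and Lemma 2 yields (4.1).

EXAMPLES. In each case $f$ has all its moments, and $\Phi$ has a simple zero on a sphere.

(1) *Uniform distribution on the unit ball.* Here $\Phi(t)$ is a multiple of $|t|^{-d/2}$ times the Bessel function of order $d/2$ at $|t|$. It is $O(|t|^{-(d+1)/2})$, so we may take $\beta=1/(d+1)$, and $\kappa<0$ for large $\alpha$. By (3.10) and (4.1), $L_n^*\to0$ if $d\le2$, while $L_n^*$ has exact order $n^{(d-3)/4}$ if $d\ge3$.

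(2) *The density* $f(x)=d^{-1}(2\pi)^{-d/2}|x|^2e^{-|x|^2/2}$, with $\Phi(t)=(1-|t|^2/d)e^{-|t|^2/2}$. Here $J_n^*=O(n^{-\beta})$ for every $\beta<1$, but $L_n^*$ has exact order $n^{(d-3)/4}$ for every $d\ge2$.

(3) *A density of finite bandwidth.* Multiply the characteristic function in (2) by a smooth, real characteristic function of compact support which is positive on the sphere $|t|^2=d$. The resulting density belongs to every class $\mathcal F(\alpha,\beta)$, and satisfies (4.1) for $d\ge2$.

4B. *Densities for which the two criteria conflict.*

THEOREM. *Let* $d\ge1$, $\alpha>0$, $0<\beta\le1$ *and* $\kappa'<\kappa$. *There are a density* $f\in\mathcal F(\alpha,\beta)$, *a number* $\gamma>0$, *and infinitely many* $n$ *at which, for every kernel* $\delta_n$,

$$J_n\le n^\gamma J_n^*\quad\text{implies}\quad L_n\ge n^{\kappa'}.\tag{4.2}$$

We shall make $\Phi$ large on a sparse set which no kernel of small $L^1$ norm can pick out. The set and a test function for it are supplied by a lemma. The test function is a product of pseudo-random factors, an idea taken from the composition methods of Sherstov [16] and of Shi and Zhu [17].

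Fix an integer $m\ge5$, on which constants may now depend. For a large integer $p$, choose distinct primes $p_1,\dots,p_m$ in $[p,2p]$, and put

$$N=p_1\cdots p_m,\qquad\theta=p^{-1/m},\qquad\tau=p^{2-md/2}.$$

Fourier coefficients of periodic functions on $\mathbb Z^d$ are normalized as averages over a period.

LEMMA 6. *For large* $p$ *there are a set* $S\subset\mathbb Z^d$ *of density at most* $5m\theta$ *and real functions* $A,T$ *on* $\mathbb Z^d$, *all of period* $N$ *in each coordinate, such that*

(i) $A$ *is positive definite,* $A(0)=1$, $A\ge cp^{-d}$ *on* $S$, *and* $A=0$ *off* $S$;

(ii) $|T|\le p$, $T=1$ *off* $S$, *and all Fourier coefficients of* $T$ *have modulus at most* $\tau$.

PROOF. Let $\xi_i$ be a random function on $(\mathbb Z/p_i\mathbb Z)^d$ whose values are independently 1 with probability $\theta$ and 0 otherwise. Put $T_i=1-\xi_i/\theta$. By Hoeffding's inequality, a given Fourier coefficient of $T_i$ exceeds $p^{-d/2}\theta^{-2}$ in modulus with probability at most $4\exp(-\theta^{-2})$. There are at most $(2p)^d$ coefficients, so we can fix $\xi_i$ for which none does. The coefficient at zero then shows that $\{\xi_i=1\}$ has density at most $2\theta$.

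Let $S_i$ be the union of $\{\xi_i=1\}$, its negative, and $\{0\}$. The function $A_i=1_{S_i}+p_i^d1_{\{0\}}$ has non-negative Fourier coefficients. Extend everything periodically to $\mathbb Z^d$, and take

$$S=\bigcup S_i,\qquad A=\sum A_i\Big/\sum A_i(0),\qquad T=\prod T_i.$$

By the Chinese remainder theorem, each Fourier coefficient of $T$ is a product of one coefficient from each $T_i$. The remaining assertions are immediate.

PROOF OF THE THEOREM. We first construct the density. For each large $p$, define $R\ge1$, $V$, $a$ and $n$ by

$$V=(N/R)^d=\theta^{-1/2}R^{2\alpha(1-\beta)},\qquad a=R^{-\alpha}/p,\qquad n=\lceil a^{-2}p^{2d+2}\rceil.\tag{4.3}$$

Let $g_0$ be a density whose characteristic function $\phi$ is smooth, non-negative, and supported in $[-\frac13,\frac13]^d$. Let $W_N(l)=\prod_{i=1}^d(1-|l_i|/N)_+$ be the Fejér weights, and put

$$\Psi(t)=\sum_{l\in\mathbb Z^d}A(l)W_{2N}(l)\phi(Rt-l).$$

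This is the transform of $g(x)=R^{-d}g_0(x/R)F(x/R)$, where $F(y)=\sum A(l)W_{2N}(l)e^{-il\cdot y}$ is non-negative and periodic with mean 1. Since $\Psi(0)=1$, $g$ is a density. Since $g_0$ decreases rapidly, $\int|x|^\alpha g\le CR^\alpha$. Moreover $0\le\Psi\le1$, and the support of $\Psi$ has measure at most $C\theta V$.

Let $p$ run through a rapidly increasing sequence, attach the index $j\ge1$ to the corresponding quantities, and define

$$f=\Big(1-\sum a_j\Big)g_0+\sum a_jg_j.$$

Then $E|X|^\alpha<\infty$, because $aR^\alpha=1/p$. By Minkowski's inequality,

$$M(s)^{1/2}\le C\min(1,s)+C\sum\min(a_j,s)(\theta_jV_j)^{1/2},\tag{4.4}$$

with $C$ independent of the sequence. From (4.3), $a^{1-\beta}(\theta V)^{1/2}\le\theta^{1/4}$. Hence $M(s)\le Cs^{2\beta}$. In particular $f$ is square integrable, and $f\in\mathcal F(\alpha,\beta)$.

At $n=n_j$, (2.4) and (4.4) give

$$\Big(\frac{nJ_n^*}{V_j}\Big)^{1/2}\le C\Big\{\theta_j^{1/4}\Big(1+\sum_{i<j}V_i^{1/2}\Big)+\theta_j^{1/2}+n_j^{1/2}\sum_{i>j}\theta_i^{1/4}\Big\}\le\theta_j^{1/5},\tag{4.5}$$

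provided that the sequence increases fast enough.

We now fix $j$, drop the index, and consider any kernel $\delta_n$. By Lemma 2 we may suppose it integrable. Let $B$ be a ball about 0 on which $\phi\ge\frac12$. Write Av for the average over $l\in\mathbb Z^d$ with weights $N^{-d}W_N(l)$, and over $y$ uniform in $B$. Put $t=(l+y)/R$ and $H=\Phi_{\delta_n}(t)$. Under this average, $t$ has density at most $C/V$.

The Fejér kernel is non-negative, and its $N^d$ translates by multiples of $2\pi/N$ have sum $N^d$. Expanding $T$ in its Fourier series therefore gives

$$\Big|N^{-d}\sum_lW_N(l)T(l)e^{il\cdot x}\Big|\le\tau\quad\text{for every }x.$$

It follows that $|\operatorname{Av}T(1-H)|\le\tau(1+\|\delta_n\|_1)$.

Every term in the series for $\Phi$ is non-negative. So, if $l\in S$, $W_N(l)>0$ and $y\in B$, then $\Phi(t)\ge a\Psi(t)\ge cap^{-d}$. By (ii) and (4.3), $|T(l)-1|\le Cn^{1/2}\Phi(t)$ at all points of the average. Averaging the identity

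$$1=T(1-H)+H-(T-1)(1-H)$$

and using Schwarz's inequality, we obtain

$$1\le\tau(1+\|\delta_n\|_1)+C\Big\{V^{-1}\int\big(|\Phi_{\delta_n}|^2+n\Phi^2|1-\Phi_{\delta_n}|^2\big)dt\Big\}^{1/2}.$$

By (2.1) the integral is at most $CnJ_n+2\|\Phi\|_2^2$, and this is at most $CnJ_n$ since $nJ_n\ge c$. If $J_n\le\theta^{-1/5}J_n^*$, then (4.5) shows that the last term of the display is at most $C\theta^{1/10}$. For large $j$ we conclude that $1+\|\delta_n\|_1\ge1/(2\tau)$. By Lemma 2,

$$L_n\ge c\,n^{-1/2}p^{md/2-2}.\tag{4.6}$$

It remains to compare exponents. With $D=d+2\alpha(1-\beta)$, (4.3) shows that $\log n/\log p$ tends to

$$\sigma_m=\frac{2\alpha}{D}\Big(md-\frac1{2m}\Big)+2d+4.$$

As $m\to\infty$, $(md/2-2)/\sigma_m\to D/(4\alpha)=\kappa+\frac12$. Choose $m$ so that this ratio exceeds $\kappa'+\frac12$, and then choose $0<\gamma<1/(5m\sigma_m)$. Now (4.6) gives (4.2) at $n=n_j$ for all large $j$, which completes the proof.

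**General conclusions.** The optimum estimate is consistent in total variation throughout $\mathcal F(\alpha,\beta)$ if and only if $d\le2$ and $2\alpha\beta\ge d$. This follows from (3.10), Example (3) and (4.2). The same results show that the supremum over the class of $\limsup(\log L_n^*/\log n)$ is $\max\{\kappa,(d-3)/4\}$. We have not determined whether the logarithm in the middle case of (3.10) is needed.

The failure caused by curved zeros can be repaired. By (3.9), when $2\alpha\beta\ge d$ there is in every dimension a consistent estimate with the asymptotic optimum property. The failure caused by long tails cannot be repaired within the form (1.1). When $2\alpha\beta<d$, (4.2) gives a density of the class for which every sequence of kernels with $J_n=O(J_n^*)$ has unbounded absolute error.

These conclusions concern estimators which are linear in the empirical distribution. The non-linear correction of Glad, Hjort and Ushakov [10] turns the optimum estimate into a density without increasing its integrated square error. By Scheffé's theorem the corrected estimate is consistent in total variation, even in the cases above where the uncorrected one is not.
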